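\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{On the Exact Energy Penalty of the Wideband\\ Gaussian Broadcast Channel with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimum energy needed to send equal-size private messages, $B$ nats in total, to $K\to\infty$ users of the static scalar Gaussian broadcast channel. The noises are independent, the channel gains are the quantiles of a continuous positive density $g$ on a compact interval of $(0,\infty)$, and the global error probability $\varepsilon\le 1/2$ satisfies $\ln(K/\varepsilon)=o(B)$. In the wideband regime, meaning that the spectral efficiency vanishes faster than the relative penalty, the energy penalty over the first order limit is determined up to a factor $1+o(1)$. One formula covers every growth rate of $K$. When $K^3\ln(K/\varepsilon)\gg B$ it equals $(96B^2\ln(K/\varepsilon))^{1/3}\int g(s)^{2/3}s^{-4/3}\dd s$. The converse applies to arbitrary codes. The matching scheme is a superposition code in which each receiver uses the layers of slightly \emph{stronger} users to verify its own message. The exact penalty at fixed spectral efficiency is left open.
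\end{abstract}

\section{Introduction}
A low power downlink often carries short commands to a large population of devices, all of which must decode correctly. In such systems bandwidth is plentiful and energy is scarce. To first order, the users can then be served one at a time without loss~\cite{MS}. With short messages, however, each of them pays a separate finite length penalty~\cite{PPV}, and these penalties add up.

Tuninetti, Sheldon, Smida and Devroye~\cite{TSSD} derived second order regions for the Gaussian broadcast channel (BC). They observed that two users with similar gains can do better by sharing one codeword (Concatenate \& Code) than by taking one superposition layer each. With many users, everyone has neighbors with similar gains, and neither of their $K$-user bounds describes this situation. The achievable region charges a dispersion term for each user. The sum-rate converse, which extends~\cite{MLJ}, has error parameter $K\varepsilon$ and is void for $K\ge1/\varepsilon$. {\it We ask exactly how much of the finite length penalty a large population can share.}

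The closest earlier results are the following. Tan~\cite{Tan} determined the second order region for two users with distinct, fixed SNRs. Further finite blocklength bounds appear in~\cite{UG,BXY}. The converses in~\cite{FT,LHV} have corrections that point outward from the capacity region, so they do not establish a penalty. Chen, Chen and Guo~\cite{CCG} let the number of users grow with the blocklength and obtained first order results by grouping users into layers. We know of no earlier determination of the leading constant of the penalty when the number of users grows.

\subsection{Contributions}
We work with equal message sizes, regularly spread gains and independent noises, as specified in Section~\ref{sec:model}.
{\bf (1) Converse.} We lower bound the energy of an arbitrary code. We start from the estimation theoretic approach to the BC converse~\cite{GWSV} and add a moving perturbation that weakens the messages about to be decoded. The perturbation is built from the code's own conditional mean estimators, so no layered structure is assumed.
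{\bf (2) Achievability.} In the wideband regime the bound is met by a tree code with look-ahead decoding. The decoder borrows from sequential decoding~\cite{Fano} and indirect decoding~\cite{NE}.
{\bf (3) Crossover.} The resulting formula gives the whole transition from a square root law, in which nothing is shared, to a cube root law.

\subsection{Notation}
Logarithms are natural, $x_+=\max(x,0)$, and $\mathsf h$ is the binary entropy function. We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\E|U|^2)^{1/2}$. Also $W_k^l=(W_k,\dots,W_l)$ and $W^l=W_1^l$. The positive constants $c,C,C_1,\dots$ depend only on the density $g$, and $x\asymp y$ means $cy\le x\le Cy$. The proofs use a small parameter $\beta$, fixed as $K\to\infty$, on which $O(\cdot)$ and $o(\cdot)$ may depend.

\section{Problem Formulation}\label{sec:model}
Receiver $k\in\{1,\dots,K\}$ observes $X+N_k\in\mathbb R^n$, where the noises $N_k\sim\mathcal N(0,s_k^{-1}I_n)$ are independent. Let $g$ be a fixed probability density, continuous and positive on $[s_-,s_+]\subset(0,\infty)$. The gains are defined by
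\[
\int_{s_-}^{s_k}g(s)\dd s=k/K,\qquad k=0,\dots,K .
\]
Thus user~1 is the weakest, and $s_{k+1}-s_k=(1+o(1))/(Kg(s_k))$ uniformly in $k$.

\begin{defn}[Minimum Energy with Global Error]
The messages $W_1,\dots,W_K$ are independent and uniform on $M\ge2$ values. A code maps $W=W^K$ to a codeword $X$ with $|X|^2\le\En$, and has one decoder per receiver. Its global error is the probability that some receiver $k$ fails to recover $W_k$. We denote by $\En^*(n,K,M,\varepsilon)$ the infimum of $\En$ over codes with global error at most $\varepsilon$.\hfill$\square$
\end{defn}

Put
\begin{equation}\label{eq:par}
b=\ln M,\quad B=Kb,\quad L=\ln\frac K\varepsilon,\quad
\delta=\min\Big\{\Big(\frac Lb\Big)^{1/2},\Big(\frac LB\Big)^{1/3}\Big\},\quad
\En_0=\sum_{k=1}^K\frac{2b}{s_k}.
\end{equation}
Here $\En_0$ is the first order wideband energy.

\noindent{\bf Goal.} We seek the leading term of $\En^*-\En_0$, including its constant.

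\section{Main Result}
Define the \emph{margin} $\mu(s)>0$ and the \emph{penalty} $\Gamma$ by
\begin{equation}\label{eq:mu}
b\sum_{j\ge0}\Big(\mu(s)-\frac{j}{Kg(s)}\Big)_+^2=4s^2L,
\qquad
\Gamma=2B\int_{s_-}^{s_+}\frac{\mu(s)}{s^2}\,g(s)\dd s .
\end{equation}
The function $\sum_{j\ge0}(\mu-jd)_+^2$ is of order $\mu^2+\mu^3/d$. Hence $\mu(s)\asymp\delta$ and $\Gamma\asymp B\delta$. This function is also monotone in each argument and homogeneous of degree two. Hence $\mu(s')/\mu(s)\to1$ as $|s'-s|\to0$, uniformly in $K,b,L$.

\begin{thm}[Exact Energy Penalty]\label{thm:main}
In the model of Section~\ref{sec:model}, let $K\to\infty$. Let $n$, $M\ge2$ and $\varepsilon\in(0,1/2]$ depend on $K$ in any way such that $L/B\to0$. Then, whatever the blocklength,
\begin{equation}\label{eq:conv}
\En^*\ge\En_0+(1-o(1))\Gamma .
\end{equation}
If in addition $B/n=o(\delta)$, then
\begin{equation}\label{eq:ach}
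\En^*=\En_0+(1+o(1))\Gamma .
\end{equation}
\end{thm}
The converse is proved in Section~\ref{sec:conv} and achievability in Section~\ref{sec:ach}. For fixed $\varepsilon$, the condition $L/B\to0$ holds automatically.

\begin{rem}[On the Two Extremes]
If $4s^2g(s)^2K^2L\le b$ for all $s$, only the term $j=0$ in~\eqref{eq:mu} is nonzero, and
\begin{equation}\label{eq:sparse}
\Gamma=4\sqrt{KBL}\int\frac{g(s)}s\dd s .
\end{equation}
This is asymptotically the sum of the single user penalties $4\sqrt{bL}/s_k$. If instead $K^3L/B\to\infty$, the sum in~\eqref{eq:mu} is asymptotic to $Kg(s)\mu(s)^3/3$, and
\begin{equation}\label{eq:dense}
\Gamma=(1+o(1))\,(96B^2L)^{1/3}\int g(s)^{2/3}s^{-4/3}\dd s .
\end{equation}
This is smaller than~\eqref{eq:sparse} by a factor of order $(K^3L/B)^{1/6}$. For fixed $M$ and $\varepsilon$, both \eqref{eq:ach} and~\eqref{eq:dense} apply whenever $n\ge K^{4/3}$.\hfill$\square$
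\end{rem}

\begin{rem}[On the Meaning of the Margin]
The scheme powers the layer of a user of gain $s$ as if its gain were $s-\mu(s)$. This user can then resolve the layers of the users with gains up to about $s+\mu(s)$. Those layers depend on its message and serve as checks on it. The $j$-th term in~\eqref{eq:mu} is the reliability supplied by the $j$-th stronger user. In the $K$-user scheme of~\cite{TSSD} these layers are treated as noise. Heuristically, the cube root arises from a random walk competing with a parabola, as in~\cite{Chernoff}.\hfill$\square$
\end{rem}

\begin{rem}[On Per-User Error]
The code of Section~\ref{sec:ach} has per-user error probabilities whose sum is at most $\varepsilon$. Theorem~\ref{thm:main} therefore also holds under this sum criterion, for which the joint law of the noises is irrelevant.\hfill$\square$
\end{rem}

\section{Numerical Evaluations}
Let $x=Kg(s)\mu(s)$ be the margin in units of the user spacing, and let $y=4s^2g(s)^2K^2L/b$. Then~\eqref{eq:mu} reads $\sum_{j\ge0}(x-j)_+^2=y$. The table compares its solution with the two extremes.
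\begin{center}
\begin{tabular}{l|rrrrrr}
$y$ & 1 & 5 & 14 & 30 & 385 & 338350\\\hline
optimal margin $x$ & 1 & 2 & 3 & 4 & 10 & 100\\
no sharing, $\sqrt y$ & 1 & 2.24 & 3.74 & 5.48 & 19.6 & 582\\
cube root law, $(3y)^{1/3}$ & 1.44 & 2.47 & 3.48 & 4.48 & 10.5 & 100.5
\end{tabular}
\end{center}
For example, take gains uniform on $[1,2]$, $K=1000$, $256$ bits per user and $\varepsilon=10^{-5}$. Then $\mu(1.5)\approx0.14$, against $0.97$ without sharing. These are values of the asymptotic formula and are not finite length bounds.

\section{Converse Bound Proof}\label{sec:conv}
Fix a code with global error at most $\varepsilon$. We may assume $\En\le\En_0+\Gamma=O(B)$.

Let $Z_t$ be a standard Brownian motion in $\mathbb R^n$, independent of $W$, and put $Y_t=tX+Z_t$. Given $W$, the vector $Y_{s_k}/s_k$ has the law of the output of receiver $k$. Also $Y_t$ is a sufficient statistic of $Y_{[0,t]}$ for $W$. Besides It\^o's formula and Girsanov's theorem, we use three known facts. In the first two, inputs are finitely supported.
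\begin{itemize}
\item[(T1)] $I(X;Y_t)=\frac12\int_0^t\E|X-\E[X|Y_\nu]|^2\dd\nu$ \cite{GSV}.
\item[(T2)] Let $\hat X_\nu,\hat X'_\nu$ be the conditional mean estimators for input laws $\Pi,\Pi'$, and let $A=\int_0^t|\hat X_\nu-\hat X'_\nu|^2\dd\nu$. Under $\Pi$, the log-likelihood ratio of the two laws of $Y_{[0,t]}$ is $\mathsf M+A/2$. Here $\mathsf M$ is the final value of a centered continuous martingale with quadratic variation $A$ \cite{VW}. Moreover $\E_\Pi A\le2D(\Pi\|\Pi')$ for all $t$ \cite{Verdu}.
\item[(T3)] If $P=\mathcal N(x,sI_n)$ and $\ell$ is $\Lambda$-Lipschitz, then $|\E_P\ell-\E_Q\ell|\le\Lambda\sqrt{2sD(Q\|P)}$ for every $Q$ \cite{Tal}.
\end{itemize}

\subsection{Reduction to a Sum of Slacks}
By Markov's inequality, at least $1/6$ of the message tuples have conditional global error at most $1.2\varepsilon$. From now on $W$ is uniform on these tuples. Let $\varepsilon_k(w)$ be the conditional error of user $k$, and let $\varepsilon_k=\E\,\varepsilon_k(W)$. Independence of the noises gives
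\begin{equation}\label{eq:exp}
\sum_k\varepsilon_k(w)\le-\sum_k\ln(1-\varepsilon_k(w))\le-\ln(1-1.2\varepsilon)\le2\varepsilon .
\end{equation}

For $0\le k\le K$ define
\[
X_k(t)=\E[X|W^k,Y_t],\quad m_k(t)=\|X-X_k(t)\|^2,\quad I_k(t)=I(X;Y_t|W^k),\quad f_k(t)=I_k(t)/t .
\]
The function $m_k(t)$ is nonincreasing in $k$ and in $t$. By (T1), $2f_k(t)$ is the average of $m_k$ on $[0,t]$. Therefore
\begin{equation}\label{eq:theta}
\theta_k(t):=2f_k(t)-m_k(t)=-2tf_k'(t)\ge0,\qquad t\theta_k(t)\ \text{is nondecreasing in }t .
\end{equation}
Introduce the nonnegative quantities
\[
\Delta_k=f_{k-1}(s_{k-1})-f_{k-1}(s_k),\qquad F_k=b-I(W_k;Y_{s_k}|W^{k-1}).
\]
By the chain rule,
\begin{equation}\label{eq:step}
f_{k-1}(s_{k-1})-f_k(s_k)=\Delta_k+(b-F_k)/s_k .
\end{equation}
We have $f_0\le\En/2$ and $f_K=0$, and Lemma~\ref{lem:fano} in the Appendix gives $\sum_kF_k=o(B\delta)$. Summing~\eqref{eq:step},
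\begin{equation}\label{eq:chain}
(\En-\En_0)/2\ge\sum_k\Delta_k-o(B\delta).
\end{equation}
In particular $\sum_k\Delta_k\le CB\delta$. It remains to show that $\sum_k\Delta_k\ge\Gamma/2-o(B\delta)$.

\subsection{Blocks of Users}
Fix a small $\beta>0$. Let $N=\lceil K\delta/\beta\rceil$ and $\omega=Nb$. Then $N/K\to0$, $\omega\to\infty$ and $\delta^2\omega\le2L/\beta$. A \emph{block} is a set of users $p<k\le q$, where $p$ is a multiple of $N$, $q=p+N$ and $q+2N<K$. For a given block put
\begin{gather*}
\mu=(1-2\beta)\mu(s_p),\qquad \tau_k=\max(s_p,s_k-\mu),\qquad a=\tau_{p+1},\qquad a'=s_q+\beta\mu,\\
\eta=a-\sqrt\delta,\qquad \Omega=2f_p(\eta)-m_q(a'+\beta\mu),\qquad F=\sum_{p<k\le q}F_k .
\end{gather*}
Since $N-1<K\delta/\beta$, we have $a'-a=O(\delta)$.

The number $\Omega$ controls all the estimators in the block. For $p\le k\le q$ and $T\in[\eta,a'+\beta\mu]$, monotonicity and the orthogonality principle give
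\begin{equation}\label{eq:Om}
\frac1\eta\int_0^\eta\|X_q(T)-X_k(\nu)\|^2\dd\nu\le\Omega,\qquad
m_p(\eta)-m_q(T)\le\Omega,\qquad |f_p'(T)|\le C\Omega .
\end{equation}
Lemma~\ref{lem:Om} shows that the sum of $\Omega$ over all blocks is at most $CB$. By Markov's inequality, all but a fraction $C\beta+o(1)$ of the blocks are \emph{good}, meaning that
\begin{equation}\label{eq:good}
\Omega\le\omega/\beta,\qquad F=o(\omega\delta),\qquad\sum_{p<k\le q}\varepsilon_k\le NLe^{-L}.
\end{equation}
Fix a good block. All estimates below are uniform over good blocks and over $t\in[a,a']$.

\subsection{The Moving Perturbation}
Define
\begin{gather*}
\bar X_k=\frac1\eta\int_0^\eta X_k(\nu)\dd\nu,\qquad
\alpha_k(t)=\Big(\min\Big\{t-\tau_k,\ s_k-\tau_k-\frac{t-s_k}\beta\Big\}\Big)_+,\\
V(t)=\frac12\sum_{p<k\le q}\alpha_k(t)\,(\bar X_k-\bar X_{k-1}).
\end{gather*}
The weight $\alpha_k$ rises with slope $1$ on $[\tau_k,s_k]$ and then returns to zero with slope $-1/\beta$. The vector $V(t)$ is a function of $(W^q,Y_{[0,\eta]})$, and $V(a)=V(a')=0$. Except at finitely many $t$,
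\begin{equation}\label{eq:Vdot}
\dot V(t)=\tfrac12(\bar X_u-\bar X_r)-\tfrac1{2\beta}(\bar X_r-\bar X_{r'}).
\end{equation}
Here $u,r,r'$ are the last users of the block with, respectively, $\tau_u<t$, $s_r<t$ and $s_{r'}+\beta(s_{r'}-\tau_{r'})<t$. Each is set to $p$ if there is no such user. Lemma~\ref{lem:energy} gives $\|V(t)\|^2=O(\delta^2\omega)$.

Let $\Phi_t(y)=\ln\E[\exp(\ip Xy-t|X|^2/2)\,|\,W^p]$. This function is convex in $y$. It satisfies $\nabla\Phi_t(Y_t)=X_p(t)$ and $\partial_t\Phi+\frac12\operatorname{tr}\nabla^2\Phi=-\frac12|\nabla\Phi|^2$. The information density $\imath_t(y)=\ip Xy-t|X|^2/2-\Phi_t(y)$ has $\E\,\imath_t(Y_t)=I_p(t)$.

Let $\xi$ be uniform on $[0,\beta\mu]$ and independent of everything else. From now on expectations include $\xi$. Put
\[
T=t+\xi,\qquad\phi=\nabla\Phi_T(Y_T-V(t)),\qquad e=X-\phi .
\]
It\^o's formula for $t\mapsto\imath_T(Y_T-V(t))$ gives
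\begin{equation}\label{eq:ito}
\E[I_p(a'+\xi)-I_p(a+\xi)]=\int_a^{a'}\E\big[\tfrac12|e|^2-\ip e{\dot V(t)}\big]\dd t .
\end{equation}
By~\eqref{eq:Vdot}, the integrand equals
\begin{equation}\label{eq:three}
\tfrac12\E\ip e{X-\bar X_u}+\tfrac12\E\ip e{\bar X_r-\phi}+\tfrac1{2\beta}\E\ip e{\bar X_r-\bar X_{r'}} .
\end{equation}
We bound these three terms at a fixed $t$, writing $V=V(t)$.

\subsection{The Last Two Terms Are Negligible}
Consider the process
\[
Y'_\nu=Y_\nu-V\min\{1,(\nu-\eta)_+/\sqrt\delta\},\qquad \Gc_\nu=\sigma(W^p,Y'_{[0,\nu]}).
\]
It equals $Y_\nu$ for $\nu\le\eta$ and $Y_\nu-V$ for $\nu\ge a$. Let $\psi=\E[X|\Gc_T,\xi]$.

The divergence of the law of $(W,Y'_{[0,a]})$ from that of $(W,Y_{[0,a]})$ is $\|V\|^2/(2\sqrt\delta)$. By the chain rule, this bounds the mean divergence of the true posterior given $\Gc_a$ from the posterior that ignores the perturbation. After time $a$, the process $Y'$ is an ordinary Gaussian observation of $X$. The estimators started from these two posteriors are $\psi$ and $\phi$. Applying (T2) and averaging over $\xi$,
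\begin{equation}\label{eq:mis}
\|\psi-\phi\|^2\le\frac{\|V\|^2}{\sqrt\delta\,\beta\mu}=O(\sqrt\delta\,\omega)=o(\omega).
\end{equation}

Given $\xi$, we have $\sigma(W^p,Y_{[0,\eta]})\subseteq\Gc_T\subseteq\sigma(W^q,Y_{[0,T]})$. Hence $X_q(T)-\psi$ is orthogonal to all $\Gc_T$-measurable vectors, and $\|X_q(T)-\psi\|^2\le\Omega$ by~\eqref{eq:Om}.

Let $\zeta$ be $\bar X_r-\phi$ or $\bar X_r-\bar X_{r'}$. By~\eqref{eq:Om} and~\eqref{eq:mis}, $\|\zeta\|=O(\sqrt\omega)$. By Lemma~\ref{lem:meas}, $\zeta$ is within $o(\sqrt\omega)$ of a $\Gc_T$-measurable vector. This is where reliability enters: most users still decode in spite of the perturbation. Since $\zeta$ is a function of $(\xi,W^q,Y_{[0,T]})$,
\begin{equation}\label{eq:orth}
\E\ip e\zeta=\E\ip{X_q(T)-\psi}\zeta+\E\ip{\psi-\phi}\zeta=o(\omega).
\end{equation}

\subsection{The First Term}
Fix $\nu\le\eta$. Draw $W^*$ from the conditional law of $W$ given $(W^u,Y_{[0,\nu]})$, using fresh randomness, and let $X^*$ be its codeword. Define a second path with the same future noise by
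\[
Y^*_{\nu'}=Y_{\nu'}+(\nu'-\nu)_+(X^*-X).
\]
The pairs $(W,Y)$ and $(W^*,Y^*)$ are exchangeable. Let $V^*$ and $\phi^*$ be computed from the second pair. The two pairs share $W^p$, and hence the convex function $\Phi_T$. Its gradient is monotone, so
\[
\ip{\phi-\phi^*}{(T-\nu)(X-X^*)-(V-V^*)}\ge0 .
\]
Given $(W,Y)$, the mean of $X^*$ is $X_u(\nu)$. Exchangeability therefore gives $\E\ip{\phi-\phi^*}{X-X^*}=2\E\ip\phi{X-X_u(\nu)}$. The two pairs also share $X_p(\nu)$, and $T-\nu\ge\sqrt\delta$. Thus
\[
\E\ip\phi{X-X_u(\nu)}\ge-\frac{\|\phi-\phi^*\|\,\|V-V^*\|}{2\sqrt\delta}\ge-\frac{2\|\phi-X_p(\nu)\|\,\|V\|}{\sqrt\delta}.
\]
By~\eqref{eq:Om} and~\eqref{eq:mis}, the average of the right side over $\nu\in[0,\eta]$ is $-O(\sqrt\delta\,\omega)$. Since $\E\ip X{X-X_u(\nu)}=m_u(\nu)$, we obtain
\begin{equation}\label{eq:first}
\tfrac12\E\ip e{X-\bar X_u}\le f_u(\eta)+o(\omega)=f_p(a)-(u-p)b/a+o(\omega).
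\end{equation}
The equality uses~\eqref{eq:Om} and the estimate $I_p(\eta)-I_u(\eta)=(u-p)b+o(\omega)$ of Lemma~\ref{lem:energy}.

\subsection{Summing over the Blocks}
In this subsection $\sum_k$ runs over the block. We have $\int_a^{a'}(u-p)\dd t=\sum_k(a'-\tau_k)$. So \eqref{eq:ito}, \eqref{eq:three}, \eqref{eq:orth} and~\eqref{eq:first} give
\[
\E[I_p(a'+\xi)-I_p(a+\xi)]\le(a'-a)f_p(a)-\frac ba\sum_k(a'-\tau_k)+o(\omega\delta).
\]
On the left, use the identity
\[
I_p(a'+\xi)-I_p(a+\xi)=(a'-a)f_p(a+\xi)-(a'+\xi)\big[f_p(a+\xi)-f_p(a'+\xi)\big].
\]
By~\eqref{eq:Om}, $f_p(a+\xi)=f_p(a)+o(\omega)$, and the bracket is at most $f_p(s_p)-f_p(s_q)+C\beta\delta\Omega$. Since $(a'+\xi)/a\to1$,
\begin{equation}\label{eq:slack}
f_p(s_p)-f_p(s_q)\ge\frac b{a^2}\sum_k(s_q-\tau_k)-C\beta\delta\Omega-o(\omega\delta).
\end{equation}

Next, $f_p(s_q)-f_q(s_q)\ge(\omega-F)/s_q$ and $1/s_k-1/s_q\le(s_q-s_k)/a^2$. Summing~\eqref{eq:step} over the block and using~\eqref{eq:slack},
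\[
\sum_k\Delta_k\ge\frac b{a^2}\sum_k(s_k-\tau_k)-C\beta\delta\Omega-o(\omega\delta).
\]
All but at most $CK\delta\le C\beta N$ users of the block have $s_k-\tau_k=\mu$. Therefore
\[
\sum_k\Delta_k\ge\omega\,\mu(s_p)/s_p^2-C\beta\delta(\omega+\Omega)-o(\omega\delta).
\]
Add this over the good blocks, and use $\Delta_k\ge0$ elsewhere. Over all blocks, the terms $\omega\mu(s_p)/s_p^2$ form a Riemann sum for $\Gamma/2$. By Lemma~\ref{lem:Om}, the total slack is thus at least $\Gamma/2-C\beta B\delta-o(B\delta)$. Since $\beta$ is arbitrary, \eqref{eq:chain} proves~\eqref{eq:conv}.

\section{Achievable Bound Proof}\label{sec:ach}
Fix a small $\beta>0$ and assume $B/n=o(\delta)$. Since $L/B\le\delta^2$, we also have $\sqrt{L/n}=o(\delta)$.

\paragraph{Layers}
The strongest $\lceil C_1K\delta\rceil$ users form the final layer. The others are cut into consecutive layers of $\lceil\beta K\delta\rceil$ users, one of which may be shorter. Within a layer the messages are concatenated, as in~\cite{TSSD,CCG}. Let layer $l$ carry $b_l$ nats and have smallest gain $t_l$. Its design gain is
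\[
\lambda_l=t_l-(1+2\beta)\mu(t_l),
\]
except that $\lambda_l=t_l-C_2\delta$ for the final layer. The constants $C_1,C_2\ge1$ are taken large. Layer $l$ receives energy $Q_l=2b_l/\lambda_l$.

The gains within a non-final layer differ by at most $C\beta\delta$. Those of the final layer differ by $O(\delta)$, and this layer carries $o(B)$ nats. Hence
\begin{equation}\label{eq:Q}
Q:=\sum_lQ_l\le\En_0+\Gamma+C\beta B\delta+o(B\delta).
\end{equation}

\paragraph{Random Code Construction}
For each $l$ and each value of the messages of layers $1,\dots,l$, draw an independent vector $S_l\sim\mathcal N(0,(Q_l/n)I_n)$. These vectors label the nodes of a tree. The codeword is their sum along the message path. By the chi-square tail bound, its energy exceeds $Q(1+C\sqrt{L/n})=Q+o(B\delta)$ with probability at most $e^{-2L}$. In that case we send zero and count an error. We analyze the unmodified code.

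\paragraph{Threshold Decoders}
A user of gain $s$ in layer $j$ scales its output to $y=\sqrt sX+\mathcal N(0,I_n)$. It gives a node of depth $l$ the score $U_l=\sqrt{n/Q_l}\,\ip{S_l}y/|y|$. Put $z_l=\sqrt{2b_l}$. The user decodes layers $i=1,\dots,j$ in order. Given its earlier decisions, it accepts a value for layer $i$ if some continuation of that value, to some depth $i'\ge i$, satisfies
\begin{equation}\label{eq:test}
\sum_{l=i}^{i'}z_l(U_l-z_l)\ge4L .
\end{equation}
The depth $i'$ may exceed $j$. An error is declared unless exactly one value is accepted.

\paragraph{Performance Analysis for Wrong Paths}
Along a path that leaves the true one at depth $i$, the scores are i.i.d.\ standard Gaussian. By the Chernoff bound, \eqref{eq:test} has probability at most $\exp(-4L-\sum_{l=i}^{i'}b_l)$. There are at most $\exp(\sum_{l=i}^{i'}b_l)$ such paths. Summing over $i$ and $i'$, a wrong value is accepted with probability at most $K^2e^{-4L}\le e^{-2L}$.

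\paragraph{Performance Analysis for the True Path}
Given $y$, the true scores are jointly Gaussian with covariance at most the identity. Their means are $z_l\sqrt{s'/\lambda_l}$, where
\[
s'=\frac{s|y|^2}{n(1+sQ/n)^2}.
\]
Except with probability $e^{-2L}$, we have $s'\ge s-o(\delta)$. Condition on such a $y$.

Call weights $d_i\ge d_{i+1}\ge\dots\ge0$ \emph{admissible} if $d_l\le\sqrt{s'/\lambda_l}-1$ whenever $d_l>0$. Put $J=\sum_{l\ge i}b_ld_l^2$. If~\eqref{eq:test} fails for every $i'$, summation by parts gives $\sum_ld_lz_l(U_l-z_l)\le4Ld_i$. The left side is Gaussian with mean at least $2J$ and variance at most $2J$. By the Chernoff bound,
\begin{equation}\label{eq:miss}
\Pr[\text{the true value of layer $i$ is rejected}\mid y]\le\exp(4Ld_i-J).
\end{equation}

For a non-final layer $i$ choose
\[
d_l=\big((1+\beta)\mu(t_i)-(t_l-t_i)\big)_+/(2t_i).
\]
When $d_l>0$ and $s\ge t_i$, we have $\sqrt{s'/\lambda_l}-1\ge(t_i-\lambda_l)/(2t_i)-o(\delta)\ge d_l$. So these weights are admissible. To bound $J$, note that each user of layer $l$ has gain at least $t_l$. For $k\le Kg(t_i)\mu(t_i)$, the $k$-th user after the first one of layer $i$ exists by the choice of $C_1$, and its gain is at most $t_i+(1+\beta)k/(Kg(t_i))$. Hence~\eqref{eq:mu} gives $J\ge(1+\beta)^2L$.

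For the final layer choose $d_i=2\delta$, which is admissible by the choice of $C_2$. Then $J\ge4\delta^2\max(b,B\delta)\ge4L$.

If $t_i<s-C_3\delta$ with $C_3$ large, the doubled weights are admissible too, and they give $J\ge4L$. Only $O(1)$ of the layers $i\le j$ fail this condition. In all cases $d_i=O(\delta)$. By~\eqref{eq:miss}, the average error of each user is at most
\[
3e^{-2L}+O(1)\,e^{-(1+\beta)^2L+o(L)}+Ke^{-4L+o(L)}\le e^{-L}=\varepsilon/K
\]
for large $K$. Some codebook therefore has per-user errors with sum at most $\varepsilon$. Since $\beta$ is arbitrary, \eqref{eq:Q} and~\eqref{eq:conv} prove~\eqref{eq:ach}.

\section{Conclusions}
For equal message sizes, regularly spread gains and vanishing $\ln(K/\varepsilon)/B$, we determined the leading term of the energy penalty of the wideband Gaussian BC with many users. Users share the penalty once their spacing falls below the margin that each would need alone, and~\eqref{eq:mu} says by how much.

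The theorem does not settle the case of fixed spectral efficiency. There~\eqref{eq:conv} remains true but is weak, because the first order energy already exceeds $\En_0$ by a constant factor. Extending this proof would require a version of~\eqref{eq:first} that accounts for interference from the much stronger users.

\appendix

\begin{lem}[Total Equivocation]\label{lem:fano}
$\sum_kF_k=o(B\delta)$.
\end{lem}
{\bf Proof of Lemma~\ref{lem:fano}.}
Let $H_k=H(W_k|W^{k-1},Y_{s_k})$. Since $H(W)\ge B-\ln6$, we have $\sum_kF_k\le\ln6+\sum_kH_k$. Fano's inequality and~\eqref{eq:exp} give $\sum_kH_k\le b+1+\ln K$.

For a second bound we condition on correct decoding, following~\cite{Marton,TW}. Let $P$ be the law of $(W,Y_{s_k})$. Let $\tilde P$ keep the law of $W$ and, given $W$, condition on user $k$ being correct. Then $\kappa_k:=D(\tilde P\|P)=-\E\ln(1-\varepsilon_k(W))$, and $\sum_k\kappa_k\le1$ by~\eqref{eq:exp}.

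Put $\ell=-\ln P(W_k|W^{k-1},Y_{s_k})$. Under $\tilde P$ the output determines $W_k$, so the chain rule gives $\E_{\tilde P}\ell\le\kappa_k$. The gradient of $\ell$ in the output is $X_{k-1}(s_k)-X_k(s_k)$, which has norm at most $2\sqrt\En$. By (T3) and Jensen's inequality, $H_k=\E_P\ell\le\kappa_k+C\sqrt{B\kappa_k}$. Hence $\sum_kH_k\le C\sqrt{KB}$.

Finally, $b^{1/3}(\sqrt{KB})^{2/3}=B^{2/3}$, so
\[
\min\{b,\sqrt{KB}\}\le\min\{B^{2/3},\sqrt{KB}\}\le L^{-1/3}B\delta .
\]
Also $\ln K\le L=o(B\delta)$, and $L\to\infty$.\hfill$\square$

\begin{lem}[Variation over Blocks]\label{lem:Om}
For small $\beta$ and large $K$, the sum of $\Omega$ over all blocks is at most $CB$.
\end{lem}
{\bf Proof of Lemma~\ref{lem:Om}.}
Let $q+N<k\le q+2N$. Then $s_k-s_q\ge c\delta/\beta\ge2\beta\mu$, so $m_q(a'+\beta\mu)\ge m_k(s_k)$ and
\[
\Omega\le2[f_p(\eta)-f_p(s_k)]+2[f_p(s_k)-f_k(s_k)]+\theta_k(s_k).
\]
The second bracket is at most $(k-p)b/s_k\le C\omega$. Since $m_p\ge m_k$, this also gives $\theta_p(s_k)\le\theta_k(s_k)+C\omega$. By~\eqref{eq:theta}, the first bracket is at most $C\theta_p(s_k)$, and $\theta_k(s_k)\le CK\Delta_{k+1}$. Thus $\Omega\le C(\omega+K\Delta_{k+1})$. Average over $k$ and sum over the blocks. By~\eqref{eq:chain}, the result is at most $C(B+KB\delta/N)\le CB$.\hfill$\square$

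\begin{lem}[Energy of the Perturbation]\label{lem:energy}
In a good block, let $A_{kl}=\int_0^\eta|X_l(\nu)-X_k(\nu)|^2\dd\nu$ for $p\le k\le l\le q$. Then, uniformly in $k$ and $l$,
\begin{equation}\label{eq:A}
I_k(\eta)-I_l(\eta)=(l-k)b+o(\omega),\qquad\E|A_{kl}-2(l-k)b|=o(\omega).
\end{equation}
For fixed $t$ let $v(\nu)=\frac1{2\eta}\sum_k\alpha_k(t)(X_k(\nu)-X_{k-1}(\nu))$, so that $V(t)=\int_0^\eta v$. Then $\|V(t)\|^2=O(\delta^2\omega)$ and
\begin{equation}\label{eq:budget}
\Pr\Big[\frac12\int_0^\eta|v|^2\ge(1-\beta)L\Big]=o(1).
\end{equation}
\end{lem}
{\bf Proof of Lemma~\ref{lem:energy}.}
We have $I_k(\nu)-I_l(\nu)=I(W_{k+1}^l;Y_\nu|W^k)$. At $\nu=s_q$ this lies between $(l-k)b-F$ and $(l-k)b$. Its derivative on $[\eta,s_q]$ lies in $[0,\Omega/2]$, and $s_q-\eta\to0$. This proves the first part of~\eqref{eq:A}.

By (T2), the corresponding information density at time $\eta$ equals $\mathsf M+A_{kl}/2$. Hence $\E\mathsf M^2=\E A_{kl}=2(l-k)b+o(\omega)$. The density is at most $-\ln P(W_{k+1}^l|W^k)$, which exceeds $(l-k)b+x$ with probability at most $e^{-x}$. So
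\[
\E(A_{kl}-2(l-k)b)_+\le2+2\E|\mathsf M|=O(\sqrt\omega).
\]
Together with the value of $\E A_{kl}$, this proves the second part of~\eqref{eq:A}.

Put $c_k=\alpha_k-\alpha_{k+1}$, with $\alpha_p=\alpha_{q+1}=0$. Then $2\eta v=\sum_{k=p}^qc_kX_k$ and $\sum_kc_k=0$, so
\[
4\eta^2\int_0^\eta|v|^2=-\sum_{k<l}c_kc_lA_{kl}.
\]
The sequence $\alpha_k$ is unimodal and bounded by $\mu$, so $\sum_k|c_k|\le2\mu$. Replacing $A_{kl}$ by $2(l-k)b$ turns the right side into $2b\sum_k\alpha_k^2$. Therefore
\begin{equation}\label{eq:L1}
\E\Big|\frac12\int_0^\eta|v|^2-\frac b{4\eta^2}\sum_k\alpha_k^2\Big|=o(\delta^2\omega)=o(L).
\end{equation}
Since $b\sum_k\alpha_k^2\le\omega\mu^2$, the Cauchy--Schwarz inequality gives the bound on $\|V(t)\|$.

Finally, $\alpha_k\le(t+\mu-s_k)_+$, and $\alpha_k=0$ unless $s_k>t-\beta\mu$. Number the users of the block that satisfy the latter condition by $j=0,1,\dots$. For large $K$, the $j$-th of them has
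\[
\alpha_k\le\Big((1+\beta)\mu-\frac{(1-\beta)j}{Kg(s_p)}\Big)_+\le(1-\beta)\Big(\mu(s_p)-\frac j{Kg(s_p)}\Big)_+ .
\]
By~\eqref{eq:mu}, $b\sum_k\alpha_k^2\le4(1-\beta)^2s_p^2L$. Since $s_p/\eta\to1$, \eqref{eq:L1} implies~\eqref{eq:budget}.\hfill$\square$

\begin{lem}[Recovery under the Perturbation]\label{lem:meas}
In a good block, fix $t\in[a,a']$ and an index $r\in\{p,\dots,q\}$ with $s_r\le t$. There is a $\Gc_t$-measurable vector $\tilde X$ with $\|\bar X_r-\tilde X\|^2=o(\omega)$.
\end{lem}
{\bf Proof of Lemma~\ref{lem:meas}.}
For $p<k\le r$, let $\hat W_k$ be the output of decoder $k$ on $(Y_{s_k}-V)/s_k=Y'_{s_k}/s_k$. It is $\Gc_t$-measurable.

\emph{Most of these estimates are correct.} Let $\tilde v$ be $v$, set to zero once $\frac12\int|v|^2$ reaches $(1-\beta)L$. By~\eqref{eq:budget}, $\tilde v=v$ with probability $1-o(1)$. Define $P'$ by
\[
\frac{\mathrm dP'}{\mathrm dP}=\exp\Big(\int_0^\eta\ip{\tilde v}{\mathrm dZ}-\frac12\int_0^\eta|\tilde v|^2\Big).
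\]
By Girsanov's theorem, $(W,Y_{s_k}-\int_0^\eta\tilde v)$ has under $P'$ the original law of $(W,Y_{s_k})$. By Chebyshev's inequality, $\mathrm dP/\mathrm dP'\le e^{(1-\beta/2)L}$ with $P$-probability $1-o(1)$. Hence
\[
\Pr[\hat W_k\ne W_k]\le e^{(1-\beta/2)L}\varepsilon_k+o(1).
\]
By~\eqref{eq:good}, the expected number of errors is at most $\rho^2N$ for some $\rho=o(1)$. So, with probability at least $1-\rho$, the word $\hat W=\hat W_{p+1}^r$ is within Hamming distance $\rho N$ of $W_{p+1}^r$. A ball of this radius contains at most $e^\Lambda$ words, where $\Lambda=N\mathsf h(\rho)+\rho Nb$. Since $b\ge\ln2$, we have $\Lambda=o(\omega)$.

\emph{A nearby word suffices.} Condition on $W^p$. For each word $\hat w$, mix with equal weights the laws of $X$ given $W_{p+1}^r=w$, over the words $w$ of positive probability in the ball around $\hat w$. Let $X_{\hat w}(\nu)$ be the conditional mean estimator for this mixture, or zero if there is no such $w$. Put $A_{\hat w}=\int_0^\eta|X_r(\nu)-X_{\hat w}(\nu)|^2\dd\nu$.

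Condition also on $W_{p+1}^r=w$, and let $\hat w$ lie in the ball around $w$. The likelihood ratio of the true output law to that of the mixture is at most $e^\Lambda$. In the notation of (T2), $\mathsf M+A_{\hat w}/2\le\Lambda$, and so
\[
\E\,e^{A_{\hat w}/8}\le e^{\Lambda/2}\,\E\,e^{-\mathsf M/2-A_{\hat w}/8}\le e^{\Lambda/2}.
\]
Summing over the ball and using Jensen's inequality gives $\E\max_{\hat w}A_{\hat w}\le12\Lambda=o(\omega)$. The maximum accounts for the dependence of $\hat W$ on the noise.

\emph{Truncation.} Let $\pi$ be the projection onto the centered Euclidean ball of radius $\sqrt{2\omega/\eta}$, and set
\[
D=\bar X_r-\bar X_p,\qquad\hat D=\frac1\eta\int_0^\eta X_{\hat W}(\nu)\dd\nu-\bar X_p,\qquad\tilde X=\bar X_p+\pi(\hat D).
\]
The vector $\tilde X$ is $\Gc_t$-measurable. Since $|D|^2\le A_{pr}/\eta$, \eqref{eq:A} gives
\[
\|D-\pi(D)\|^2\le\E(A_{pr}-2\omega)_+/\eta=o(\omega).
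\]
Also $|\pi(D)-\pi(\hat D)|^2\le\min(A_{\hat W},8\omega)/\eta$, whose mean is at most $(12\Lambda+8\rho\omega)/\eta=o(\omega)$. The triangle inequality completes the proof.\hfill$\square$

\end{document}
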